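\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\pagestyle{headings}

\title{Linked Lists Contraction without Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contraction without Packing}
\institute{}
\maketitle

\begin{abstract}
We give a deterministic EREW PRAM algorithm that contracts and ranks a set of
linked lists with $n$ nodes in all, given a bound $l$ on their lengths. With $p$
processors and the usual operations on $O(\log n)$-bit words it takes
$O(n\log i/p+\log^{(i)}n+\log l)$ time for any constructible integer $i$. This
removes the factor $\log\log l$ from the bound stated by Han (2020). A variant
takes $O(n/p+5^l)$ time, with an additive term that does not depend on $n$.
Han's bound rests on the claim that contracted lists can be packed into an
array shorter by a constant factor in the time of a 3-coloring. We show that this
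claim fails for sets of lists: a deterministic EREW PRAM with at most
$n2^{\sqrt{\log n}}$ processors and cells needs $\Omega(\sqrt{\log\log n})$ time
for such a packing. Our algorithm never packs. To our knowledge it gives the
first valid proof that $O(n/p+\log l)$ time suffices when
$l=\Omega(\log^{(c)}n)$ for a constant $c$.
\end{abstract}

\section{Introduction}

To contract a linked list is to join neighboring nodes again and again until one
node is left. Undoing the joins gives the rank of every node and, more generally,
the prefix sums along the list. We consider many lists stored in one array of $n$
nodes, none longer than a given bound $l$. The aim is to do linear work in a time
governed by $l$ rather than by $n$.

Our model is the deterministic EREW (Exclusive Read Exclusive Write) PRAM with
$p$ processors. A word has $\Theta(\log n)$ bits. Arithmetic, shifts, Boolean
operations and finding the lowest set bit of a word take unit time. We write
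$\log x$ for $\max(1,\log_2x)$ and $\log^{(i)}$ for its $i$th iterate.

Wyllie's pointer jumping \cite{Wyllie} takes $O(n\log l/p+\log l)$ time. The
algorithm of Anderson and Miller \cite{AM} does linear work, but its time bound
$O(n/p+\log n)$ gains nothing from short lists. Contraction algorithms usually
find nodes to join by 3-coloring the lists. Cole and Vishkin \cite{CV} color in
$O(\log^*n)$ time with $n$ processors. Han \cite{Han89} proved the following
tradeoff, which we use as a subroutine.

\medskip\noindent
{\bf Fact} \cite{Han89}{\bf:} For any constructible integer $i$, linked lists
with $m$ nodes can be 3-colored on the EREW PRAM in
$O(m\log i/p+\log^{(i)}m+\log i)$ time.
\medskip

The work closest to ours is Han's later paper \cite{Han20}. Its main theorem,
called uniform contraction, says that lists can be contracted by a constant factor
and packed into $n/d$ cells, for a constant $d>1$, in the time of a 3-coloring.
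From this it derives the contraction time
\begin{equation}\label{old}
O\bigl(n\log i/p+(\log^{(i)}n+\log i)\log\log l+\log l\bigr).
\end{equation}
We know of no later improvement. Here we prove the bounds
\[
O\bigl(n\log i/p+\log^{(i)}n+\log l\bigr)\qquad\mbox{and}\qquad O(n/p+5^l).
\]
The first is never larger than (\ref{old}), and it drops the term
$\log i\log\log l$, which matters when $i$ grows with $n$. The second gives
optimal speedup in a new range. For example, when $l=\log\log^*n$ it gives linear
work in $(\log^*n)^{O(1)}$ time, whereas (\ref{old}) gives linear work only in
time $\Omega(\log^{(c)}n)$ with $c$ constant.

We also show that uniform contraction of a set of lists is impossible with at most
$n2^{\sqrt{\log n}}$ processors and cells, far more than the procedure of
\cite{Han20} uses. The derivation of (\ref{old}) in \cite{Han20} therefore does
not stand. This includes its best known case, time $O(n/p+\log l)$ for
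$l=\Omega(\log^{(c)}n)$, which our first bound establishes by another route. We do
not obtain $O(n/p+\log l)$ for all $l$ and $p$.

\section{Preliminary}

We leave every node where it is and decide \emph{when} a processor will visit it.
A long contracted node can borrow time from the many processors that own its parts.
A contracted node that is visited often can be made much longer. A constant number
of alternations between these two steps gives every contracted node enough visits
to finish its list.

\subsubsection*{Records and supernodes.}
Predecessor pointers are computed first, in $O(n/p+1)$ time. A \emph{record}
stands for an interval of an input list. At the start there is one record for each
node. A \emph{join} creates a new record from the records of two adjacent
intervals, which become its children. Records are never overwritten, and each
processor logs the joins it makes in each step.

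At any moment the lists are divided into intervals called \emph{supernodes}. A
supernode has a \emph{descriptor}, stored with one of its nodes, which holds its
record and its two end nodes. The end nodes point back to the descriptor, so the
neighboring supernodes are found in constant time. A supernode that is a whole list
is \emph{finished} and is ignored from then on. We have an
\emph{$L$-contraction} if every unfinished supernode has at least $L$ nodes.

\begin{lemma}\label{replay}
Prefix sums inside all current supernodes, for any constant-time associative
operation on $O(1)$ words, can be computed by going through the logs a constant
number of times.
\end{lemma}

\begin{proof}
Mark the records of the current supernodes. Go through the logs backward, marking
the children of marked records. The two children of a record cover disjoint
intervals, so the marked records form a forest whose leaves are the input nodes.
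Go forward to compute the sum of each marked record, and backward to hand the
prefix sums down. Accesses are exclusive because a marked record has at most one
marked parent. \qed
\end{proof}

We call this a \emph{replay}. A replay can also tell each node its rank in its
supernode and the address of the descriptor.

\subsubsection*{Rows and rounds.}
The \emph{machine with $R$ rows} views the input as an array with $R$ rows and
$\lceil n/R\rceil$ columns and has one virtual processor for each column. One of
its steps costs $O(n/(Rp)+1)$ real time. Throughout we make the following
assumption, where $a,b\ge1$ and $a$ is an integer.
\begin{quote}
(C) For $m\le n$, lists of length at most $l$ stored in $m$ cells can be 3-colored
in $O(am/p+b)$ time.
\end{quote}
A \emph{round} consists of $O(1)$ steps and at most one 3-coloring of lists formed
among the virtual processors. Thus $O(R)$ rounds cost $O(an/p+bR)$ time.

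\subsubsection*{The meeting rule.}
Suppose that some supernodes are \emph{visited}, each by its own processor. A
\emph{run} is a maximal sequence of consecutive visited supernodes.
\begin{itemize}
\item A run with at least two supernodes is divided into groups of two to four
consecutive supernodes. Each group is \emph{merged} into one supernode, which keeps
the descriptor of one of them.
\item An unfinished supernode that is alone in its run is \emph{absorbed} by an
unvisited neighbor. The neighbor keeps its own descriptor. This is the splicing
step of \cite{AM}.
\end{itemize}
Given a proper coloring of the runs with $O(1)$ colors, this takes $O(1)$ steps.
We find a maximal matching color by color and add each unmatched supernode to an
adjacent pair. Absorptions from the left and from the right are done in separate
steps. In particular the rule can be applied in one round.

\section{The Algorithm}

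\subsection{Calling a Processor}\label{calls}

Let $g=O(\log n)$ and use the machine with $g^2$ rows. Name the rows by pairs
$(\beta,c)$ with $0\le\beta,c<g$. We say that a node in row $(\beta,c)$ has
\emph{class} $c$. Time is divided into periods $0,1,2,\dots$, and this node is
\emph{born} in period $2\beta$. A period has two rounds for each class. In the
first, each processor attends to its newly born node of that class, if there is one.
In the second it answers at most one call.

In a round of class $c$ a processor may \emph{call} a node of class $c$ that is
already born. No node will be called twice. The caller leaves a message with the
node and sets bit $c$ of a word that belongs to the node's column and to its index
$\beta$. Only one node of class $c$ uses this word, so the access is exclusive.

At the start of a period each processor selects, for each class, the pending call
in its column with the largest $\beta$, and it answers these calls in that period.
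To select them it scans its $g$ words by decreasing $\beta$, keeping a mask of the
classes not yet served and extracting and clearing the bits in that mask. This takes
$O(g)$ steps, so a period takes $O(g)$ rounds.

Suppose that a node in row $(\beta,c)$ is called in period $t$ and the call is
answered in period $t'$. Then
\begin{equation}\label{wait}
t'-t\le t-2\beta+1 .
\end{equation}
This is clear if $t'=t+1$. Otherwise each of the periods $t+1,\dots,t'-1$ was spent
on a different node $(\beta',c)$ of the column with $2\beta<2\beta'\le t'-2$. Hence
$t'-1-t\le(t'-2)/2-\beta$, which implies (\ref{wait}).

\begin{lemma}\label{start}
A $(\log g)$-contraction can be computed in $O(g^2)$ rounds of the machine with
$g^2$ rows.
\end{lemma}

\begin{proof}
When a node is born, its processor visits its supernode. A processor that answers a
call visits the supernode named in the message. The meeting rule is applied in every
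round. The \emph{members} of a supernode are defined as follows. Initially each node
is the only member of its supernode. A merge unites the sets of members, and an
absorption adds no members.

Each supernode keeps one member that has never been called. A group to be merged
has at least two such members. We call one of them on behalf of the new supernode and
keep another. By induction all members of a supernode have the same class, the
supernode is visited only in rounds of that class, and the members of a merged
supernode are born. So the call is legal. Every unfinished supernode is always waiting
for exactly one visit.

We claim that a supernode with $z$ members, the oldest born in period $t_0$, receives
this visit in a period $t$ with $t-t_0+1\le2^{z-1}$. This holds for $z=1$. If the
supernode is created by a merge in period $t$, then the part containing its oldest
member had at most $z-1$ members, so $t-t_0+1\le2^{z-2}$. By (\ref{wait}) its call is
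answered at most $t-t_0+1$ periods later. This proves the claim.

Stop after period $3g$. Since $t_0<2g$, a supernode that is still waiting has
$2^{z-1}>g$. \qed
\end{proof}

\subsection{Timetables}

A \emph{timetable} gives each unfinished supernode a set of times and, for each of
these times, a processor that will visit its descriptor. No processor is used twice at
the same time. Each processor has an array of its visits, and each descriptor holds the
bit mask of its times. While a timetable is followed, the \emph{level} of a descriptor
is the number of its times that have been used.

The next lemma adapts a device from \cite{Han89}: sort a column by label and serve each
node at its position plus its label.

\begin{lemma}\label{sparse}
Let $L\le R=O(\log n)$. Given an $L$-contraction, $O(1)$ replays and $O(R)$ steps of the
machine with $R$ rows produce a timetable for that machine in which all times are below
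$3R$ and every unfinished supernode has at least $\sqrt L$ times.
\end{lemma}

\begin{proof}
The nodes of rank $j$ with $0\le j<L$ in their supernodes take part. Each processor
bucket sorts these nodes of its column by $j$. The node in position $r$, $0\le r<R$,
proposes the two times $r$ and $R+r+j$. All proposals in one column are different,
because $r+j$ increases strictly with $r$.

The pair of proposals determines $j$. So the nodes of a supernode propose at least $L$
different pairs, and one of the two coordinates takes at least $\sqrt L$ values. A prefix
OR of $3R$-bit masks tells each node which of its times an earlier node of its supernode
has proposed. It withdraws those. \qed
\end{proof}

\begin{lemma}\label{grow}
If every unfinished supernode has at least $s$ times, all below $\tau$, then $\tau$ rounds
produce a $2^s$-contraction.
\end{lemma}

\begin{proof}
Follow the timetable and apply the meeting rule at each time. A merged group keeps its
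descriptor of least level, with the times of that descriptor. Visits to discarded
descriptors are skipped. An unfinished descriptor survives a visit only through a merge, so
by induction a supernode of level $v$ has at least $2^v$ nodes. At the end every unfinished
supernode has level at least $s$. \qed
\end{proof}

With longer supernodes we can give each of them a constant fraction of all times.

\begin{lemma}\label{dense}
Let $k^3=O(\log n)$. Given a $2^{12k}$-contraction, $O(1)$ replays and $O(k^3)$ steps of the
machine with $k^3$ rows produce a timetable for that machine in which all times are below
$8k^3$ and every unfinished supernode has exactly $k^3$ times.
\end{lemma}

\begin{proof}
Write a time with three digits in base $2k$. The first $16^{3k}$ nodes of each unfinished
supernode are the participants. They choose digits in three passes, and some may drop out.
After $e$ passes the following will hold.
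\begin{enumerate}
\item[(i)] A column has at most $k^{3-e}$ participants with any given prefix of $e$ digits.
\item[(ii)] In each unfinished supernode, at least $k^e$ prefixes are each held by at least
$16^{(3-e)k}$ participants.
\end{enumerate}
Both hold for $e=0$. In the next pass each participant finds its rank among the participants
of its supernode that have the same prefix. One replay does this for all prefixes together,
since at most $4k^2$ counters of $12k+1$ bits fit in $O(1)$ words. The participant reads the
lowest $2k$ bits of its rank as a set $A$ of digits.

Each processor now goes through its participants. A participant takes a digit from $A$ such
that fewer than $k^{2-e}$ participants of the column have so far received the extended prefix.
If there is no such digit it drops out. With a counter for each extended prefix and a mask of
available digits for each old prefix, this takes constant time per participant. It preserves
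(i). A participant with $|A|\ge k$ never drops out, since otherwise $k^{3-e}$ other
participants of its column would share its old prefix.

Fix a supernode and a prefix from (ii), and cut its participants into blocks of $4^k$
consecutive ranks. Every set of digits occurs as $A$ in a full block. The block therefore takes
more than $k$ different digits. Otherwise the digits it does not take would form a set $A$ with
$|A|\ge k$, and the participant with this set would have taken one of them. There are at least
$16^{(3-e)k}/4^k$ full blocks and only $4^k$ sets of digits. So at least $16^{(2-e)k}$ blocks
take the same set of digits, which gives (ii) for $e+1$.

After three passes no column proposes a time twice, and each supernode has at least $k^3$
different times. Remove repetitions as in Lemma~\ref{sparse}, and use a prefix count to keep
exactly $k^3$ times. \qed
\end{proof}

\subsection{Contraction without Coloring}

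In the last stage there are $\Theta(\log l)$ times, and we cannot afford a coloring at each of
them. Plain pointer jumping does not apply either, because neighbors are visited at different
times. We use pointer jumping where the times of neighbors agree for long enough. Elsewhere the
first disagreement breaks the symmetry, as the first differing bit does in \cite{CV}.

For two supernodes $X,Y$ visited at the current time, let $\delta(X,Y)$ be the first later time
that belongs to exactly one of them, or $\infty$ if there is none.

\begin{lemma}\label{finish}
Suppose that every unfinished supernode has exactly $s>2\log l$ times, all below $\tau$, and that
$\delta$ and membership of a time can be evaluated in constant time. Then $O(\tau)$ steps finish
all lists.
\end{lemma}

\begin{proof}
A supernode is either \emph{free}, as all are at first, or belongs to an open chain. A
\emph{chain} formed at time $t_0$ is a sequence $Y_0,\dots,Y_{m-1}$ of $m\ge2$ consecutive
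supernodes, in list order or its reverse, all visited at $t_0$. We require that the values
$d_j=\delta(Y_{j-1},Y_j)$ at time $t_0$ satisfy
\[
d_j>d_{j+1}\quad\mbox{or}\quad d_j=d_{j+1}=\infty .
\]
Hence $Y_j$ has the same times as $Y_0$ in $[t_0,d_j)$.

Each $Y_j$ gets a fresh work cell containing a record $Q_j$, at first the record of $Y_j$. The
record $Q_j$ always covers $Y_j,\dots,Y_{j'}$ for some $j'$. It is \emph{complete} if $j'=m-1$.
Otherwise the work cell points to that of $Y_{j'+1}$. At each time $t$ we do the following. Time
$t$ counts as used from Step 2 on.

\medskip\noindent
Algorithm {\bf Finish}
\begin{enumerate}
\item \emph{Repair.} If $t=d_j$ in some chain, then exactly one of $Y_{j-1},Y_j$ is visited. If
$Q_j$ is incomplete and $Q_{j+1}$ is complete, the visitor replaces $Q_j$ by the join of the
initial record of $Y_j$ with $Q_{j+1}$. Close chains as described below.

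\item \emph{Classify.} Consider the runs of free visited supernodes. The two ends of a run have
types \emph{first} and \emph{last}. Let an inner supernode have the values $\delta_L$ and
$\delta_R$ with its left and right neighbors. It is \emph{rising} if $\delta_L<\delta_R$ or both
are $\infty$, and \emph{falling} if $\delta_L>\delta_R$. If $\delta_L=\delta_R<\infty$, its type is
1 or 0 according as that time belongs to it or not.

Every maximal sequence of at least two rising supernodes becomes a chain, numbered from the right.
The same is done for falling supernodes, numbered from the left. The remaining free visited
supernodes are properly colored by their six types. Apply the meeting rule to them, treating all
others as unvisited. A merged group keeps its descriptor of least level.

\item \emph{Jump.} Every visited $Y_j$ with incomplete $Q_j$ joins $Q_j$ with the record it points
to and takes over that pointer. All reads precede all writes. Close chains as described below.
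\end{enumerate}
Only an end of a chain can absorb anything in Step 2. What it absorbs is kept in a separate record
and is joined on when the chain is closed.

\medskip\noindent\emph{An open chain.}
The record $Q_{m-1}$ is complete from the start, and the finite $d_j$ are strictly decreasing. By
downward induction on $j$,
\begin{equation}\label{sync}
\mbox{after the repair at time $t$, every $Q_j$ with $d_j\le t$ is complete.}
\end{equation}
So the members with incomplete records jump exactly when $Y_0$ does. Let $u$ be the number of jumps
that $Y_0$ has made. By induction over repairs and jumps, every incomplete record covers exactly
$2^u$ members, and the indices of the complete records form a final interval. In particular the
pointers have different targets, and reads are exclusive.

\medskip\noindent\emph{Closing.}
A chain is closed as soon as $u\ge1$ and $Q_0$ or $Q_{2^u}$ is complete. To detect this, the visitor
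of $Y_0$ tests these records after each jump and moves a flag, with its own work cell's address, to
work cell $2^u$. A processor that repairs the flagged cell closes the chain.

The closing processor turns the whole chain into one free supernode, using $Q_0$ if it is complete and
the join of $Q_0$ and $Q_{2^u}$ otherwise. The \emph{candidates} are the first $\max(2,2^{u-1})$
members. The new supernode keeps the descriptor of the candidate that had the least level just before
$t_0$. This takes constant time if every $Q_j$ carries its last member and its member of least level,
and $Y_0$ remembers its previous record.

The other members need not be told, as their later visits touch only the old work cells. At closing every
incomplete record points to a complete one. So it changes at most once more, and accesses remain exclusive.
A mark in work cell 0 prevents a second closing.

\medskip\noindent\emph{Sizes.}
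We claim that a free unfinished supernode of level $v$ has at least $2^{v/2}$ nodes. The meeting rule
preserves this as in Lemma~\ref{grow}. Suppose that a chain is closed at time $t$. Then every candidate has
the same times as $Y_0$ in $[t_0,t]$:
\begin{itemize}
\item If the chain is closed in Step 1, then $t=d_{2^u}$, and $d_j>t$ for $1\le j<2^u$.
\item If it is closed in Step 3 with $u=1$, then $t=t_0$.
\item If it is closed in Step 3 with $u\ge2$, then $Q_{2^{u-1}}$ was incomplete before this jump, and
$d_{2^{u-1}}>t$ by (\ref{sync}).
\end{itemize}
Thus the chosen descriptor has gone from some level $v$ to level $v+u$. The candidates together have at least
$\max(2,2^{u-1})\,2^{v/2}\ge2^{(v+u)/2}$ nodes, which proves the claim.

After the last time, a free unfinished supernode would have $2^{s/2}>l$ nodes or more, so there is none.
Suppose that a chain is still open. Then $d_{2^u}=\infty$ by (\ref{sync}). Each of its first $2^u$ members has
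exactly $u$ times from $t_0$ on, and so had level $s-u$ before $t_0$. Together they have at least
$2^u2^{(s-u)/2}>l$ nodes, which is again impossible. \qed
\end{proof}

\subsection{The Time Bound}

\noindent
{\bf Main Theorem:} Assume (C) and let $h=\lceil(\log l)/a\rceil$. Linked lists with $n$ nodes in all and
lengths at most $l$ can be contracted and ranked on the EREW PRAM with $p$ processors in
$O(an/p+bh^{2/3}+\log l)$ time.

\begin{proof}
Let $k$ be the least integer with $ak^3>2\log l$. If $k$ is below a suitable constant, then $\log l=O(a)$ and
pointer jumping meets the bound. Otherwise $k^3=\Theta(h)$ and $ak^3=O(\log l)$. Put $g=12k$ and $R=g^2$.

On the machine with $R$ rows, Lemma~\ref{start} gives a $(\log g)$-contraction. Lemmas~\ref{sparse} and
\ref{grow} turn an $L$-contraction into a $2^{\sqrt{\min(L,R)}}$-contraction. For large $g$ we have
$2^{\sqrt{\log g}/2}\ge2\log g$, so two applications give an $R$-contraction. A third gives a
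$2^{12k}$-contraction. All this takes $O(R)$ rounds, replays included, and hence $O(an/p+bh^{2/3})$ time.

Lemma~\ref{dense} now gives each unfinished supernode $k^3$ times out of $8k^3$, in $O(n/p+k^3)$ time. Replace
each time by $a$ consecutive times. Each supernode then has $ak^3>2\log l$ times, and $\delta$ is found in
constant time from the exclusive OR of two of the original masks. Lemma~\ref{finish} finishes the lists in
$O(ak^3)$ steps of the machine with $k^3$ rows, that is, in $O(an/p+\log l)$ time. A last replay gives the
ranks. \qed
\end{proof}

\noindent
{\bf Corollary 1:} For any constructible integer $i$, the lists can be contracted and ranked in
$O(n\log i/p+\log^{(i)}n+\log l)$ time. If $l=\Omega(\log^{(c)}n)$ for a constant $c$, the time is
$O(n/p+\log l)$.

\begin{proof}
By the Fact with parameter $i+1$, assumption (C) holds with $a=\lceil\log(i+1)\rceil$ and
$b=a+\log^{(i+1)}n$. If $a>\log l$, use pointer jumping. Otherwise $ah=O(\log l)$ and
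\[
bh^{2/3}\le ah+(\log^{(i+1)}n)^3+h=O(\log^{(i)}n+\log l).
\]
For the second statement take $i=c+1$. \qed
\end{proof}

\noindent
{\bf Corollary 2:} The lists can be contracted and ranked in $O(n/p+5^l)$ time.

\begin{proof}
If $2^l>\log n$, use Corollary 1 with $i=1$. Otherwise we show that (C) holds with $a=1$ and $b=4^l$. Arrange the
$m$ nodes to be colored in $g^2$ rows, where $g=2^l$, and use the calls of Section~\ref{calls}. The calls
themselves need no coloring.

Ignore the links between different rows. The first node of each remaining sublist takes the bit 0 at birth and
calls its successor. When a call is answered, the called node takes the bit opposite to its predecessor's and calls
its own successor in the sublist. By (\ref{wait}) the $j$th node is reached within $2^{j-1}\le g$ periods of its
birth. So $3g$ periods suffice.

The pairs (row, bit) now color the whole lists properly. Go through these $2g^2$ pairs in turn, and let each node
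with the current pair take one of three colors not used by its neighbors. The total is $O(g^2)$ steps, or
$O(m/p+4^l)$ time. The Main Theorem gives the bound, since $4^lh^{2/3}=O(5^l)$. \qed
\end{proof}

\section{The Cost of Packing}

Let $2\le K\le\sqrt{\log n}$ and fix $0<\varepsilon<1$. An \emph{input} in this section is a partition of the nodes
$1,\dots,n$ into \emph{blocks}. Each block is an isolated node or a \emph{list} of $K$ nodes, linked in increasing
order. To \emph{pack} the input is to fill an output array of at most $(1-\varepsilon)n$ cells with blanks and
distinct node names, so that every list has at least one of its nodes named. Isolated nodes need not be named.

Put $M=2^{\sqrt{\log n}}$. We consider a deterministic EREW PRAM with $O(nM)$ processors and cells, any word size and
any instruction set. It runs for $T\le\gamma\sqrt{\log\log n}$ steps, where $\gamma>0$ is a small constant and $n$ is
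large. By splitting steps we may assume that in one step a processor accesses at most one cell and a cell is accessed
by at most one processor.

We first show that such a machine is local. We then use the game method of Marks \cite{Marks}, with a hypergraph
version of the ID graph of Brandt et al.\ \cite{BCG}. The obstruction is the one behind the distributed lower bound for
sinkless orientation \cite{BFH}.

\subsection{Locality}

Give each processor and cell $e$ an \emph{anchor} node $\alpha(e)$, so that the input cells of node $x$ have anchor $x$
and each node is used $O(M)$ times. Given a graph $G$ on the nodes and an input, measure distances in the graph formed by
$G$ and a clique on each block. The \emph{$r$-view} at $x$ is the family of blocks containing a node within distance $r$
of $x$. Any input that has all these blocks has the same $r$-view at $x$. We shall declare some nodes \emph{dead}, and call
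an input \emph{allowed} if all dead nodes are isolated in it.

\begin{lemma}\label{local}
Let $r=2^{T+1}$. There are a set of $o(n)$ dead nodes and a graph $G$ of maximum degree at most
$\Delta=2^{(\log n)^{3/4}}$ such that on allowed inputs
\begin{enumerate}
\item[(a)] the final content of a cell is determined by the $r$-view at its anchor, and
\item[(b)] whenever a processor accesses a cell, their anchors are within distance $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_t=2^{t+1}-2$. We add edges and dead nodes step by step, so that the state of each processor and cell after $t$ steps is
determined by the $r_t$-view at its anchor. This holds for $t=0$ with no edges, and later additions preserve it. Let $\Delta_t$
bound the degree after $t$ steps, with $\Delta_0=M$. In the construction for step $t+1$, a view means an $r_t$-view in the graph
built so far for the first $t$ steps. It has at most $B=(\Delta_t+K)^{r_t+1}$ nodes.

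Repeat the following $\lfloor B\rfloor+1$ times. For each cell $c$ that is accessed in step $t+1$ on some currently allowed input,
choose such an input and the accessing processor $\pi$. Let $Z(c)$ be the set of nodes in the view at $\alpha(\pi)$ that are not
dead. Declare dead every node that lies in more than $M^2B^2$ of the sets $Z(c)$, and join $\alpha(c)$ to the other nodes of $Z(c)$.
One repetition kills $O(n/(MB))$ nodes, so all steps together kill $O(Tn/M)=o(n)$. After the repetitions, join $\alpha(c)$ to
$\alpha(\pi)$ whenever $\pi$ accesses $c$ in step $t+1$ on every allowed input.

Suppose that $\pi'$ accesses $c$ in step $t+1$ on an input that is still allowed. We claim that their anchors are now within distance
$r_t+2$. First assume that in some repetition the view at $\alpha(\pi')$ avoids $Z(c)$. Then it shares only dead, isolated nodes with
the view chosen for $c$. Both views therefore occur in one input allowed at that repetition. On that input both $\pi$ and $\pi'$ access
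$c$, so $\pi=\pi'$ and the views coincide. Thus $Z(c)$ is empty, the view occurs in every allowed input, and the last rule joined the two
anchors. In the remaining case the view meets $Z(c)$ in every repetition. It has at most $B$ nodes and a node is killed only once, so one of
its nodes was joined to $\alpha(c)$. This proves the claim, and with it (b).

Since $r_{t+1}=2r_t+2$, the new $r_{t+1}$-view at either party of an access contains the old views of both. If two allowed inputs have the
same $r_{t+1}$-view at $\alpha(e)$, an access involving $e$ on one of them thus also occurs on the other, between the same states. This
completes the induction. Finally $\Delta_{t+1}\le\Delta_t+O(M^2B^3)\le\Delta_t^{O(2^t)}$. Hence
$\log\Delta_T\le2^{O(T^2)}\sqrt{\log n}\le(\log n)^{3/4}$ for small $\gamma$. \qed
\end{proof}

Let $V$ be the set of nodes that are not dead. For a family $H$ of $K$-subsets of $V$, let $\Gamma$ be $G$ with one new vertex for each set
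of $H$, adjacent to the elements of that set.

\begin{lemma}\label{ids}
There is a family $H$ such that every set of at least $\varepsilon n/4$ nodes of $V$ contains a set of $H$, and no cycle of $\Gamma$ of length
at most $q=50r$ passes through a new vertex.
\end{lemma}

\begin{proof}
Take $dn$ independent random $K$-subsets of $V$, where $d=\lceil16(8/\varepsilon)^K\rceil$. A fixed set of at least $\varepsilon n/4$ nodes
contains at least $16n$ of them in expectation. By the Chernoff bound it contains fewer than $n$ with probability at most $e^{-2n}$. So with
probability $1-o(1)$ every such set contains at least $n$.

A cycle of length at most $q$ through $j\ge1$ new vertices is given by $j$ paths of $G$ and $j$ different samples. There are at most
$(nq)^j\Delta^q(dn)^j$ choices. Each sample must contain two prescribed nodes, which has probability at most $(2K/n)^2$. The expected number of
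such cycles is thus at most $q\Delta^q(4qdK^2)^q$. This is $n^{o(1)}$, because $q=(\log n)^{o(1)}$ and $d=2^{O(\sqrt{\log n})}$. Take an outcome
with the first property and fewer than $n$ such cycles, and delete one sample from each cycle. \qed
\end{proof}

\subsection{The Lower Bound}

\noindent
{\bf Packing Theorem:} For fixed $\varepsilon$ and $2\le K\le\sqrt{\log n}$, a deterministic EREW PRAM with at most $n2^{\sqrt{\log n}}$ processors
and cells needs $\Omega(\sqrt{\log\log n})$ steps to pack every input.

\begin{proof}
Add $n$ processors and two final steps, in which a processor reads an output cell and then an input cell of the node named there. These reads are
exclusive because the names are distinct. Suppose that the resulting machine takes $T\le\gamma\sqrt{\log\log n}$ steps, and take $G$, $r$ and $H$
from the two lemmas. By Lemma~\ref{local}(b), a named node lies within distance $2r$ of the anchor of the cell that names it.

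\medskip\noindent\emph{Unfoldings.}
Start with one copy of $G$. Each of its nodes $x$ either stays isolated or chooses a set $A\in H$ containing $x$. In the second case we make a list
from this node and, for each $y\in A\setminus\{x\}$, the node $y$ of a separate new copy of $G$. All other nodes of the new copies then choose in the
same way, and so on. We call the result an \emph{unfolding}. Its copies and its lists are the vertices of a tree. Each node of a list is an edge of this
tree, between its copy and its list. Any copy can serve as the starting one.

Two different nodes of an unfolding within distance $q/2$ have different names. To see this, represent each list by a vertex as in $\Gamma$, which at most
doubles distances. The natural map to $\Gamma$ is injective on the neighbors of each vertex. Take a shortest path joining two different vertices with the
same image. Its image is a cycle. The cycle passes through a new vertex, since the map is injective on each copy. Hence its length exceeds $q$.

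It follows that the $10r$-view at any node of an unfolding is, under the naming, the $10r$-view of an allowed input. Use Lemma~\ref{local}(a) to give a
content to every output cell in every copy. A name in such a cell refers to the unique node of that name within distance $2r$ of its anchor. Every list of
the unfolding has a node named by some cell. Indeed, this is so in an allowed input with the same $10r$-view at a node of the list, and that view contains
the $r$-view of the responsible cell.

\medskip\noindent\emph{A flow.}
Let each cell that names a node of a list send one unit along the tree, from its own copy to that list. For a node $v$ of a list, let $\varphi(v)$ be the
net flow through $v$ from its copy to its list. This is an integer. A unit that crosses $v$ comes from a cell anchored within distance $2r$ of $v$, so
$\varphi(v)$ is determined by the $(4r+1)$-view at $v$. Conservation of flow gives
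\begin{equation}\label{flow}
\sum_{v\ \mathrm{in\ one\ list}}\varphi(v)\ge1,\qquad
\sum_{v\ \mathrm{in\ one\ copy}}\varphi(v)\le(1-\varepsilon)n .
\end{equation}

\noindent\emph{A game.}
For $x\in V$, two players build an unfolding around a node $v$ named $x$. Player L builds the side of the tree edge $v$ that contains its list, and player C
builds the side that contains its copy. First L chooses the set of $H$ for the list of $v$, and loses if no set contains $x$. The copy of $v$ has depth 1 on
the side of C. The other copies meeting the list have depth 1 on the side of L. Copies created from a copy of depth $j$ have depth $j+1$. For
$j=1,\dots,5r$, first C and then L makes all choices in the copies of depth $j$ on that player's side. This determines $\varphi(v)$, and L wins if
$\varphi(v)\ge1$. The game is finite, so one player has a winning strategy. Let $W$ be the set of $x$ for which L has one.

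Suppose that $V\setminus W$ contains a set $A\in H$. Start with a list named by $A$, and play the winning strategy of C at each of its nodes. In the game at one
node, the first move of L is $A$, and the $j$th later move of L consists of the $j$th moves of C in the other games. Since C moves first at each depth, these
plays are well defined. They give $\varphi(v)\le0$ for every node of the list, contrary to (\ref{flow}). By Lemma~\ref{ids}, therefore,
$|W|>|V|-\varepsilon n/4>(1-\varepsilon)n$.

Now start with one copy. Leave its nodes outside $W$ isolated, and play the winning strategy of L at each node in $W$. In the game at one node, the move of C at
depth 1 consists of the initial choices of the other nodes. For $j>1$, the move of C at depth $j$ consists of the moves of L at depth $j-1$ in the other games.
These plays are also well defined. They give $\varphi(v)\ge1$ for all $v\in W$, contrary to the second inequality of (\ref{flow}). \qed
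\end{proof}

Take $K=\lfloor\sqrt{\log n}\rfloor$. A pass of pairing-off enlarges a contracted node by at most a constant factor, so $O(\log^*n)$ passes finish no list of $K$
nodes. Let each contracted node carry the name of one of its input nodes. Storing the contracted nodes of the unfinished lists in $n/d$ cells then packs the input,
with $\varepsilon=1-1/d$. A 3-coloring takes only $O(\log^*n)$ time with $O(n)$ processors and cells \cite{CV}. Thus, within the stated resources, a set of lists
cannot be uniformly contracted in the sense of \cite{Han20}.

\section{Conclusion}

We have improved the time bound stated in \cite{Han20} for contracting many lists, and shown that the packing step on which it was based is not available with
near-linear resources. Timetables take the place of that step. It remains open whether $O(n/p+\log l)$ time can be reached for all $p$ when $l$ is unbounded but grows
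more slowly than every fixed iterate of the logarithm.

\end{document}
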